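# Barrier vectors, weakly chained matrices, and policy iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Direct control discretizations of impulse control problems lead to Bellman problems whose matrices may be singular. Under boundedness and diagonal dominance assumptions, Azimzadeh and Forsyth proved that (i) policy iteration converges if every control satisfies a path condition, (ii) a solution is unique if repeated impulses eventually lower it, and (iii) in the latter case, policy iteration on a suitable subset of the controls computes that solution. We give a short, self-contained proof of (i)–(iii) under the same hypotheses. The main step is to average the iterates of the impulse operator, which produces one vector certifying that all nearly optimal controls have monotone matrices. Certificates of the same kind prove the graph-theoretic characterization of nonsingular weakly diagonally dominant M-matrices.

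**AMS subject classifications.** 65N06, 93E20, 15B48

## 1 Introduction

The motivation for this note is the numerical solution of Hamilton-Jacobi-Bellman quasi-variational inequalities. At each timestep, a direct control scheme for such an inequality poses the following problem.

**Problem.** Find $v\in\mathbb R^M$ such that
$$
v=\max\Big(\sup_{w\in\mathcal W}\{L(w)v+c(w)\},\ \mathbb Bv\Big),\qquad
\mathbb Bv:=\sup_{z\in\mathcal Z}\{B(z)v+k(z)\}.\tag{1.1}
$$

The matrices $I-L(w)$ are strictly diagonally dominant, but the impulse matrices $B(z)$ are only substochastic. The linear systems met by policy iteration can therefore be singular.

Chancelier, Messaoud, and Sulem [8] obtain convergence of a policy iteration for (1.1) under restrictions on the controls and on the initial guess. Azimzadeh and Forsyth [3] relax these using *weakly chained diagonally dominant* (WCDD) matrices. Their main result [3, Theorem 4.10] combines a convergence theorem [3, Theorem 4.3] with a uniqueness theorem [3, Theorem 4.8]. Both rest on a characterization of M-matrices [3, Theorem 3.5]. We prove all four statements in full.

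The proof in [3] shows that WCDD matrices are nonsingular, a result of Shivakumar and Chew [12], and then quotes M-matrix theory [11] to get monotonicity. Its most delicate step is [3, Lemma 4.6]. There, one passes to a subsequence of nearly optimal controls with a fixed graph, isolates a closed set of impulse states, and runs an induction with a limit at every stage. The thesis [1, Chapter 3] also approaches the problem through WCDD matrices. The later proof of the characterization in [2] uses powers of substochastic matrices and a block decomposition.

We instead exhibit vectors, called *barriers*, from which monotonicity can be read off. The simplifications are as follows:

- One telescoping sum, (4.3), replaces the subsequence, the closed set, and the induction. The uniqueness proof involves no graphs.
- Each direction of the characterization follows from one explicit vector. No eigenvalue argument, block decomposition, or result from M-matrix theory is called upon.

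Several ingredients are classical. Lemma 3.2 is a form of the positive vector criterion for M-matrices [9, 11]. Proposition 2.1 is the usual analysis of policy iteration, as in [3, 6]. Its hypothesis (M) is modelled on a property of proper policies in stochastic shortest path problems [5] (see also [4, Propositions 2 and 3]), although we do not need the compactness and continuity assumed there. Strict supersolutions are a standard tool in impulse control [10], and averaging iterates is familiar from the mean ergodic theorem. What we have not seen elsewhere is that the uniqueness hypothesis of [3] yields a strict supersolution by averaging. No cited result is used in the proofs of the four theorems.

The note is arranged as follows. §2 treats policy iteration, §3 treats barriers and WCDD matrices, and §4 proves the theorems on (1.1). §5 gives a by-product and applies it to the examples of [3].

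## 2 Policy iteration

Inequalities and suprema of vectors are taken componentwise. In particular, $x>y$ means $x_i>y_i$ for every $i$. We write $e$ for the vector of ones.

Let $\mathcal P=\prod_{i=1}^M\mathcal P_i$ be a product of nonempty sets. For $P\in\mathcal P$, let $A(P)\in\mathbb R^{M\times M}$ and $b(P)\in\mathbb R^M$ have $i$-th rows depending only on $P_i$. With $R(P,v):=b(P)-A(P)v$, the *Bellman problem* is
$$
\text{find } v\in\mathbb R^M\text{ such that } F(v):=\sup_{P\in\mathcal P}R(P,v)=0.\tag{2.1}
$$
Given $v^0\in\mathbb R^M$, *policy iteration* performs the following for $\ell=1,2,\ldots$:

1. Choose $P^\ell$ with $R(P^\ell,v^{\ell-1})=F(v^{\ell-1})$.
2. Set $v^\ell:=A(P^\ell)^{-1}b(P^\ell)$.

A real square matrix $A$ is *monotone* if $Av\ge0$ implies $v\ge0$. Such a matrix is nonsingular, since $Av=0$ gives $\pm v\ge0$. The assumptions (H0)–(H4) in this note are those of [3].

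**(H0)** There is a constant $K$ with $\|A(P)^{-1}\|_\infty\le K$ whenever $A(P)$ is nonsingular.

**(H1)** $A$ and $b$ are bounded, and for each $v$ some $P$ attains the supremum defining $F(v)$.

The following property will be verified in §4. It holds trivially if every $A(P)$ is monotone.

**(M)** There is an $\epsilon_0>0$ such that $A(P)$ is monotone whenever $R(P,v)\ge-\epsilon_0e$ for some $v\in\mathbb R^M$.

**Proposition 2.1.** *Assume (H0) and (M).*

*(i) Problem (2.1) has at most one solution.*

*(ii) If (H1) also holds and $A(P^1)$ is nonsingular, then $(v^\ell)_{\ell\ge1}$ is well defined, is nondecreasing, and converges to a solution. If $\mathcal P$ is finite, $v^\ell$ equals this solution for all $\ell\ge|\mathcal P|$.*

*Proof.* (i) Let $x$ and $y$ be solutions and let $0<\epsilon\le\epsilon_0$. Choose $P$, one row at a time, so that $R(P,y)\ge-\epsilon e$. Then $A(P)$ is monotone and
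$$
A(P)(x-y)=R(P,y)-R(P,x)\ge-\epsilon e.
$$
Hence $x-y\ge-\epsilon A(P)^{-1}e\ge-\epsilon Ke$. Letting $\epsilon\to0$ gives $x\ge y$, and $y\ge x$ by symmetry.

(ii) If $v^\ell$ is defined for some $\ell\ge1$, then $R(P^{\ell+1},v^\ell)=F(v^\ell)\ge R(P^\ell,v^\ell)=0$. By (M), $A(P^{\ell+1})$ is monotone. Thus $v^{\ell+1}$ is defined, and
$$
A(P^{\ell+1})(v^{\ell+1}-v^\ell)=F(v^\ell)\ge0\tag{2.2}
$$
gives $v^{\ell+1}\ge v^\ell$. The iterates are bounded by (H0) and (H1), so they converge to some $v$. Since $A$ is bounded, $F$ is Lipschitz and the left side of (2.2) tends to zero. Therefore $F(v)=0$.

If $\mathcal P$ is finite, the nondecreasing sequence $(v^\ell)_{\ell\ge1}$ takes at most $|\mathcal P|$ values, so $v^{\ell+1}=v^\ell$ for some $\ell\le|\mathcal P|$. By (2.2), $F(v^\ell)=0$ and the sequence is constant from then on. ∎

## 3 Weakly chained diagonally dominant matrices

A *Z-matrix* is a real square matrix $A=(a_{ij})$ with $a_{ij}\le0$ for $i\ne j$. As in [3], a *nonsingular M-matrix* means a monotone Z-matrix.

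**Definition 3.1.** Let $A$ be a Z-matrix with $Ae\ge0$. A *barrier* for $A$ is a vector $h$, of any sign, such that $[Ah]_i>0$ whenever $[Ae]_i=0$.

**Lemma 3.2.** *A Z-matrix with $Ae\ge0$ that has a barrier is monotone.*

*Proof.* Let $h$ be a barrier. For large $C$, the vector $u:=h+Ce$ satisfies $u>0$ and $Au>0$. Given $v$ with $Av\ge0$, let $t:=\min_j v_j/u_j$ be attained at $i$. The vector $v-tu$ is nonnegative and vanishes at $i$, so
$$
0\ge[A(v-tu)]_i\ge-t[Au]_i.
$$
Hence $t\ge0$ and $v\ge tu\ge0$. ∎

A square matrix $A$ is *weakly diagonally dominant* (WDD) if $|a_{ii}|\ge\sum_{j\ne i}|a_{ij}|$ for all $i$. A row where the inequality is strict is *strictly diagonally dominant* (SDD), and $A$ is SDD if every row is. The graph of $A$ has an edge $i\to j$ when $a_{ij}\ne0$. A WDD matrix is *WCDD* if from every row some path, possibly of length zero, leads to an SDD row.

For a Z-matrix, $Ae\ge0$ says exactly that $A$ is WDD with nonnegative diagonal. The SDD rows are then those with $[Ae]_i>0$.

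**Theorem 3.3** ([3, Theorem 3.5]). *A matrix $A$ is a WCDD Z-matrix with positive diagonal if and only if it is a nonsingular WDD M-matrix.*

*Proof.* Let $A$ be a WCDD Z-matrix with positive diagonal. Let $d(i)$ be the length of a shortest path from $i$ to an SDD row, and put $h_i:=-s^{d(i)}$ with $s>0$. If $[Ae]_i=0$, some $j$ has $a_{ij}<0$ and $d(j)=d(i)-1$. Every off-diagonal term of $[Ah]_i$ is nonnegative, so
$$
[Ah]_i\ge s^{d(i)-1}\big(|a_{ij}|-s\,a_{ii}\big).
$$
Thus $h$ is a barrier for small $s$, and Lemma 3.2 applies.

Conversely, let $A$ be a monotone WDD Z-matrix. Its diagonal is positive, because $a_{ii}\le0$ would give $A(-e^i)\ge0$ for the $i$-th unit vector $e^i$. Put $h:=A^{-1}e$. If row $i$ is not SDD, then $[Ae]_i=0$, and so
$$
1=[Ah]_i=\sum_{j\ne i}|a_{ij}|\,(h_i-h_j).
$$
Hence some edge $i\to j$ has $h_j<h_i$. A path following such edges never revisits a row, so it must arrive at an SDD row. ∎

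The first implication is due to Bramble and Hubbard [7]. The converse is not needed below.

## 4 The fixed point problem (1.1)

### 4.1 Convergence of policy iteration

Let $\mathcal W=\prod_i\mathcal W_i$ and $\mathcal Z=\prod_i\mathcal Z_i$ be products of nonempty sets. The $i$-th rows of $L(w)$ and $c(w)$ depend only on $w_i$, and those of $B(z)$ and $k(z)$ only on $z_i$. Fix $\delta>0$ and nonempty sets $\mathcal D_i\subset\{0,1\}$, and let $\mathcal P_i:=\mathcal W_i\times\mathcal Z_i\times\mathcal D_i$. For $P=(w,z,\psi)$ and $\Psi:=\operatorname{diag}(\psi)$, set
$$
\begin{aligned}
A(P)&:=(I-\Psi)(I-L(w))+\delta\Psi(I-B(z)),\\
b(P)&:=(I-\Psi)c(w)+\delta\Psi k(z).
\end{aligned}\tag{4.1}
$$
By *problem (4.1)* we mean (2.1) with these data. It reduces to (1.1) when $\delta=1$ and every $\mathcal D_i=\{0,1\}$.

**(H2)** For every $P=(w,z,\psi)$, each state $i$ with $\psi_i=1$ has a path in the graph of $B(z)$ to a state $j$ with $\psi_j=0$.

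**(H3)** Every $I-L(w)$ is an SDD Z-matrix with positive diagonal. Every $I-B(z)$ is a WDD Z-matrix, and $0\le[B(z)]_{ii}\le1$ for all $i$.

Under (H3), $B(z)$ has nonnegative entries and $A(P)$ is a Z-matrix satisfying
$$
A(P)e\ge0,\qquad [A(P)e]_i>0\ \text{ whenever }\psi_i=0.\tag{4.2}
$$

**Theorem 4.1** ([3, Theorem 4.3]). *Assume (H0)–(H3). Problem (4.1) has exactly one solution. From any $v^0$, the policy iterates $(v^\ell)_{\ell\ge1}$ are nondecreasing and converge to it. If $\mathcal P$ is finite, they reach it within $|\mathcal P|$ iterations.*

*Proof.* Fix $P$. A shortest path as in (H2) uses only off-diagonal entries from rows with $\psi_i=1$, so it is also a path in the graph of $A(P)$. By (4.2), $A(P)$ is WCDD. In particular it has no zero row, so its diagonal is positive. By Theorem 3.3 it is monotone. As $P$ was arbitrary, Proposition 2.1 applies. ∎

### 4.2 Uniqueness

When $1\notin\mathcal D_i$, the $i$-th rows of $B$ and $k$ do not enter (4.1). We follow the convention of [3] that in this case $[B(z)v+k(z)]_i=v_i-1$ for all $z$ and $v$. The path condition is now replaced by a condition on the operator $\mathbb B$ of (1.1).

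**(H4)** For every solution $y$ of (4.1) and every state $i$, there are integers $0\le n(i)<m(i)$ with $[\mathbb B^{m(i)}y]_i<[\mathbb B^{n(i)}y]_i$.

**Lemma 4.2.** *Assume (H3).*

*(i) If (H4) holds and (4.1) has a solution, then $\mathbb Bq<q$ for some $q\in\mathbb R^M$.*

*(ii) If $\mathbb Bq<q$ for some $q\in\mathbb R^M$, then (M) holds.*

*Proof.* (i) Let $y$ be a solution. Then $\mathbb By\le y$: this follows from $F(y)\le0$ in rows with $1\in\mathcal D_i$, and from the convention in the others. Since $B(z)\ge0$, the operator $\mathbb B$ preserves order, so $y\ge\mathbb By\ge\mathbb B^2y\ge\cdots$. By (H4), $\mathbb B^Ny<y$ for $N:=\max_i m(i)$. Put $q:=\frac1N\sum_{n=0}^{N-1}\mathbb B^ny$. As a supremum of affine maps, $\mathbb B$ is convex, and therefore
$$
\mathbb Bq\le\frac1N\sum_{n=1}^{N}\mathbb B^ny=q+\frac{\mathbb B^Ny-y}{N}<q.\tag{4.3}
$$

(ii) Choose $\epsilon_0>0$ with $\delta(q-\mathbb Bq)>\epsilon_0e$, and suppose $R(P,v)\ge-\epsilon_0e$. In every row with $\psi_i=1$,
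$$
[A(P)(q-v)]_i=[R(P,v)-R(P,q)]_i\ge-\epsilon_0+\delta[q-\mathbb Bq]_i>0.
$$
By (4.2), $q-v$ is a barrier for $A(P)$, which is monotone by Lemma 3.2. ∎

**Theorem 4.3** ([3, Theorem 4.8]). *Under (H0), (H3), and (H4), problem (4.1) has at most one solution.*

*Proof.* If a solution exists, Lemma 4.2 gives (M), and Proposition 2.1(i) applies. ∎

As in [3], this theorem requires neither that $A$ and $b$ be bounded nor that any supremum be attained.

### 4.3 Policy iteration on a modified problem

The main theorem follows by putting the two parts together.

**Theorem 4.4** ([3, Theorem 4.10]). *Let $\mathcal P'=\prod_i\mathcal P_i'$ with $\emptyset\ne\mathcal P_i'\subset\mathcal P_i$. Assume (H0), (H3), and (H4), and assume (H1) and (H2) with $\mathcal P'$ in place of $\mathcal P$. Assume also that, for every $v\in\mathbb R^M$,*
$$
\sup_{P\in\mathcal P'}R(P,v)=0\ \Longrightarrow\ \sup_{P\in\mathcal P}R(P,v)=0.\tag{4.4}
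$$
*Then (4.1) has exactly one solution. From any $v^0$, the iterates $(v^\ell)_{\ell\ge1}$ of policy iteration over $\mathcal P'$ are nondecreasing and converge to it. If $\mathcal P'$ is finite, they reach it within $|\mathcal P'|$ iterations.*

*Proof.* The proof of Theorem 4.1 treats one control at a time, so it shows that $A(P)$ is monotone for each $P\in\mathcal P'$. Proposition 2.1 over $\mathcal P'$ gives the asserted convergence, to a vector $v$ with $\sup_{P\in\mathcal P'}R(P,v)=0$. By (4.4), $v$ solves (4.1), and by Theorem 4.3 there is no other solution. ∎

## 5 Examples

Lemma 4.2(ii) places no condition on the vector $v$ in (M). When $q$ is known in advance, a suitable initial guess can therefore take the place of the subset $\mathcal P'$. This is the analogue of starting from a proper policy in [5]; compare also [8].

**Corollary 5.1.** *Assume (H0), (H1), (H3), that $0\in\mathcal D_i$ for all $i$, and that $\mathbb Bq<q$ for some $q\in\mathbb R^M$. Then (4.1) has exactly one solution. For any $w\in\mathcal W$, policy iteration over all of $\mathcal P$ started at $v^0:=(I-L(w))^{-1}c(w)$ is well defined and converges to it.*

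*Proof.* The matrix $I-L(w)$ has positive row sums, so it is nonsingular by Lemma 3.2. With $P^0:=(w,z,0)$ for any $z$, we have $R(P^1,v^0)\ge R(P^0,v^0)=0$. Lemma 4.2(ii) gives (M), so $A(P^1)$ is monotone. Now apply Proposition 2.1. ∎

The discretizations in [3, §§5–6] have finite control sets, satisfy (H3), and allow $\psi_i=0$ at every node. They define $B(z)$ by linear interpolation, which is exact on affine functions. Each of the three examples has a fixed cost $C>0$, and $\lambda\ge0$ and $\kappa\in[0,1]$ are proportional costs.

| Problem | Impulse | Reward $k$ | $q$ |
|---|---|---|---|
| Exchange rate | $x\mapsto x+z$ | $-\lambda\lvert z\rvert-C$ | $0$ |
| Optimal consumption | $(s,b)\mapsto(s+z,\ b-z-\lambda\lvert z\rvert-C)$ | $0$ | $s+b$ |
| Withdrawal benefit | $(s,a)\mapsto(\max(s-z,0),\ a-z)$ | $(1-\kappa)z-C$ | $(1-\kappa)a$ |

In each case, $[\mathbb Bq-q]_i\le-C$ at nodes where an impulse is allowed, and $[\mathbb Bq-q]_i=-1$ elsewhere. Corollary 5.1 thus applies at every timestep.

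## 6 Concluding remarks

Given the boundedness and diagonal dominance assumptions of [3], its theorems on (1.1) come down to finding barriers. Under the path condition (H2), a barrier is obtained from distances in the graph. Under (H4), it is obtained from the average of $y,\mathbb By,\ldots,\mathbb B^{N-1}y$ for a solution $y$.

These results concern exact arithmetic. They do not address the relative efficiency of the direct control and penalized schemes, for which we refer to the experiments in [3].

## References

[1] P. Azimzadeh. *Impulse Control in Finance: Numerical Methods and Viscosity Solutions.* PhD thesis, University of Waterloo, 2017. arXiv:1712.01647.

[2] P. Azimzadeh. A fast and stable test to check if a weakly diagonally dominant matrix is a nonsingular M-matrix. *Math. Comp.*, 88:783–800, 2019.

[3] P. Azimzadeh and P. A. Forsyth. Weakly chained matrices, policy iteration, and impulse control. *SIAM J. Numer. Anal.*, 54:1341–1364, 2016. Statement numbers refer to arXiv:1510.03928.

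[4] D. P. Bertsekas. Affine monotonic and risk-sensitive models in dynamic programming. arXiv:1608.01393.

[5] D. P. Bertsekas and J. N. Tsitsiklis. An analysis of stochastic shortest path problems. *Math. Oper. Res.*, 16:580–595, 1991.

[6] O. Bokanowski, S. Maroso, and H. Zidani. Some convergence results for Howard's algorithm. *SIAM J. Numer. Anal.*, 47:3001–3026, 2009.

[7] J. H. Bramble and B. E. Hubbard. On a finite difference analogue of an elliptic boundary problem which is neither diagonally dominant nor of non-negative type. *J. Math. and Phys.*, 43:117–132, 1964.

[8] J.-P. Chancelier, M. Messaoud, and A. Sulem. A policy iteration algorithm for fixed point problems with nonexpansive operators. *Math. Methods Oper. Res.*, 65:239–259, 2007.

[9] M. Fiedler and V. Pták. On matrices with non-positive off-diagonal elements and positive principal minors. *Czechoslovak Math. J.*, 12:382–400, 1962.

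[10] K. Ishii. Viscosity solutions of nonlinear second order elliptic PDEs associated with impulse control problems. *Funkcial. Ekvac.*, 36:123–141, 1993.

[11] R. J. Plemmons. M-matrix characterizations. I. Nonsingular M-matrices. *Linear Algebra Appl.*, 18:175–188, 1977.

[12] P. N. Shivakumar and K. H. Chew. A sufficient condition for nonvanishing of determinants. *Proc. Amer. Math. Soc.*, 43:63–66, 1974.
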